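# ON THE MINIMIZING POINT OF A GAUSSIAN PROCESS WITH DRIFT: MAJORIZING MEASURES AND THE LIMIT LAWS UNDER INCORRECT CENTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a continuous centered Gaussian process on a space which is compact in the canonical metric. Every probability measure $\mu$ on this space is the law of the minimizing point of $W+f$ for some lower semicontinuous drift $f$. We bound $f-E\min(W+f)$ at every point by the Fernique–Talagrand integral of $\mu$ at that point. Our main result states that a reverse bound holds for all drifts if and only if $W$ satisfies a convex form of local nondeterminism. For such processes, which include Brownian motion and the Brownian bridge, the laws produced by bounded drifts are exactly the majorizing measures. For the Brownian bridge on the circle, drifts which are Hölder continuous of order $1/2$ correspond exactly to doubling measures. As a consequence we determine all limit laws, modulo 1, of the minimizing point of the uniform empirical process when the error of centering is $O(n^{-1/2})$.

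**Mathematics Subject Classification.** 60G15, 60E15, 60F05, 62E20, 62G30.

*Keywords and phrases.* Minimizing point, majorizing measure, local nondeterminism, epi-convergence, doubling measure, empirical process.

## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function of $n$ independent observations with continuous distribution function $F$. Given a second continuous distribution function $F_0$, denote by $\hat\tau_n$ the smallest minimizing point of

$$t\mapsto F_n(t-)-F_0(t).$$

If $F_0=F$, then $\hat\tau_n$ has distribution function $F$ by the theorem of Birnbaum and Pyke [3]. Ferger [10] treats a fixed incorrect centering for which $F-F_0$ has a unique minimizer $\tau$. Under local expansions of order $\alpha$ he shows that $n^{1/\alpha}(\hat\tau_n-\tau)$ converges to the minimizing point of a Poisson process with drift. In a smooth location model the limit is instead the minimizing point of a Brownian motion with parabolic drift. Between correct and fixed incorrect centering lie the errors of order $n^{-1/2}$, which lead to a Brownian bridge with an arbitrary drift.

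Such theorems describe the limit only as a minimizing point. Its law has been computed for special drifts, see Groeneboom [14]. For general drifts there are results on uniqueness (Kim and Pollard [18]), on the mean (Pimentel [22]) and on the absence of atoms (Cattaneo, Cox, Jansson and Nagasawa [7]). In this article we ask which laws occur at all, and how the drift can be read off from the law. We answer these questions for Gaussian limit processes. The Poisson limits of [10] are not covered.

Throughout, $(T,d)$ is a compact metric space with diameter $\Delta>0$ and closed balls $B(t,r)$. The process $W$ is centered Gaussian on $T$, has continuous paths and satisfies

$$d(s,t)=\|W(s)-W(t)\|,$$

where $\|\cdot\|$ is the norm of $L^2(P)$. A *drift* is a lower semicontinuous function $f:T\to(-\infty,\infty]$ which is not identically $\infty$. Almost surely $W+f$ has exactly one minimizing point $\tau_f$, see Lemma A.1 in the appendix. We put

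$$\mu_f=\mathcal L(\tau_f),\qquad m(f)=E\min_T(W+f),\qquad u_f=f-m(f)\ge0 .$$

Neither $\mu_f$ nor $u_f$ changes if a constant is added to $f$.

Let $\mathcal P$ be the set of Borel probability measures on $T$ with the weak topology. With $\ell(p)=\sqrt{2\log(1/p)}$ define, for $\mu\in\mathcal P$,

$$I_\mu(t,\delta)=\int_0^\delta \ell\big(\mu(B(t,r))\big)\,dr,\qquad I_\mu(t)=I_\mu(t,\Delta).$$

One calls $\mu$ a *majorizing measure* if $\sup_tI_\mu(t)<\infty$. By the theorems of Fernique [12] and Talagrand [25], $E\max W$ and $\inf_\mu\sup_tI_\mu(t)$ agree up to universal factors.

For $\nu\in\mathcal P$ write $W(\nu)=\int W\,d\nu$. The following condition turns out to be decisive.

**(N)** There is $\kappa\in(0,1]$ such that $\|W(\nu)-W(t)\|\ge\kappa r$ whenever $t\in T$, $r>0$, $\nu\in\mathcal P$ and $\nu(B(t,r))=0$.

It says that $W(t)$ cannot be predicted well by averages of distant values. We show that under (N), for every drift $f$ and every point $t$,

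$$\frac\kappa2\,\big\{I_{\mu_f}(t)-\ell(\kappa/4)\Delta\big\}\ \le\ u_f(t)\ \le\ 4\,I_{\mu_f}(t).\tag{1.1}$$

The upper bound needs no condition. Under (N) the map $f\mapsto\mu_f$ is a bijection between drifts modulo constants and $\mathcal P$, and

$$f\text{ is bounded}\iff\mu_f\text{ is a majorizing measure},\tag{1.2}$$

$$f\text{ is real-valued and continuous}\iff\lim_{\delta\to0}\sup_tI_{\mu_f}(t,\delta)=0.\tag{1.3}$$

Conversely, if (1.2) holds for all drifts, then (N) holds. This is our main result, Theorem 4.1. For the Brownian bridge on the circle we go one step further (Theorem 5.1):

$$f\text{ is Hölder continuous of order }1/2\iff\mu_f\text{ is a doubling measure}.\tag{1.4}$$

Section 6 draws the consequences for $\hat\tau_n$ and for two-sided Brownian motion.

The proof of (1.1) runs as follows. On the event $\{\tau_f\in B(t,r)\}$ the minima of $W+f$ over $B(t,r)$ and over $B(t,er)$ coincide. Gaussian concentration then bounds the difference of their means, and integration over $r$ gives the upper bound. For the lower bound we choose, among the Cameron–Martin shifts of norm at most $a$, the one most favourable to $t$. The rate at which its gain grows with $a$ bounds $\|W(\nu)-W(t)\|$, where $\nu$ is the law of the shifted minimizing point. Condition (N) turns this into mass of $\nu$ near $t$, and the total gain is at most $u_f(t)$.

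Several parts of this picture have predecessors. The existence of a drift for a given law is a form of Kantorovich duality, and we claim little novelty for it. For finite $T$, inversion of $f\mapsto\mu_f$ is known in the theory of discrete choice, see Hotz and Miller [15] and Norets and Takahashi [21]. For a linear process on a subset of $\mathbb R^k$ it is the theorem of Brenier [5] and McCann [20]. That epi-convergence implies convergence of minimizing points is classical, see Knight [19]. For convex criteria, Ferger [11] classifies the limit laws of minimizers under a fixed distribution.

The closest earlier estimates are averaged ones. Since $\int u_f\,d\mu_f=-EW(\tau_f)$, integrating (1.1) against $\mu_f$ gives bounds for a Gaussian process at a random point, of the kind studied by Fernique [13], Talagrand [25] and Bednorz [1]. To our knowledge the pointwise estimate (1.1), the characterization of (N), and (1.2)–(1.4) are new. Concentration of localized extrema was used by Chatterjee [8] to locate least squares estimators. The idea of integrating the derivative of an interpolation functional is taken from van Handel [26]. In form, (1.1) resembles the potential estimates of Kilpeläinen and Malý [17]. The two directions of (1.4) have analogues for parabolic measure (Wu [28]) and for the Monge–Ampère equation (Caffarelli [6]).

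## 2. PROBABILITY INEQUALITIES

Let $H$ be the closed linear span of the variables $W(t)$ in $L^2(P)$. For $\xi\in H$ put $h_\xi(t)=E\,\xi W(t)$, so that $|h_\xi(s)-h_\xi(t)|\le\|\xi\|\,d(s,t)$. Recall that $\max|W|$ has moments of all orders. We need two further classical facts, see Bogachev [4].

The first is Gaussian concentration. Let $V:C(T)\to\mathbb R$ be Lipschitz for the supremum norm, with $|V(w+h_\xi)-V(w)|\le\sigma\|\xi\|$ for all $w$ and $\xi$. Then $P(V(W)\le EV(W)-x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. Hence

$$EV(W)\le\sigma\,\ell\big(P(V(W)\le0)\big).\tag{2.1}$$

The second is the Cameron–Martin formula

$$P(W+h_\xi\in A)=E\big[1_A(W)\,e^{\xi-\|\xi\|^2/2}\big].$$

If $P(W\in A)=e^{-b^2/2}$ with $b>\|\xi\|>0$, Hölder's inequality with exponent $b/\|\xi\|$ for the density bounds the right-hand side by $e^{-(b-\|\xi\|)^2/2}$. Therefore

$$\ell(\mu_f(A))\le\ell(\mu_{f+h_\xi}(A))+\|\xi\|\qquad\text{for all Borel sets }A\subset T.\tag{2.2}$$

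**Proposition 2.1.** *For every drift $f$, every $t\in T$ and every $\delta>0$,*

$$f(t)\le E\min_{B(t,\delta)}(W+f)+4I_{\mu_f}(t,\delta).\tag{2.3}$$

*In particular $u_f\le4I_{\mu_f}$, and*

$$f(t)\le f(s)+4I_{\mu_f}(t,\delta)\qquad\text{if }d(s,t)\le\delta.\tag{2.4}$$

*Proof.* We may assume that $\mu_f(B(t,r))>0$ for all $r>0$. Then $\varphi(r)=E\min_{B(t,r)}(W+f)$ is finite and nonincreasing. Lower semicontinuity and monotone convergence give $\varphi(0+)=f(t)$. Apply (2.1) to

$$V(w)=\min_{B(t,r)}(w+f)-\min_{B(t,er)}(w+f).$$

We may take $\sigma=(1+e)r\le4r$, and $V(W)=0$ if $\tau_f\in B(t,r)$. Thus

$$\varphi(r)-\varphi(er)\le4r\,\ell\big(\mu_f(B(t,r))\big).$$

Integrate with respect to $dr/r$ over $[\varepsilon,\delta]$. The left-hand side yields

$$\int_\varepsilon^{e\varepsilon}\varphi(r)\frac{dr}r-\int_\delta^{e\delta}\varphi(r)\frac{dr}r\ \ge\ \varphi(e\varepsilon)-\varphi(\delta),$$

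and $\varepsilon\to0$ proves (2.3). Finally, $\varphi(\Delta)=m(f)$, and $\varphi(\delta)\le f(s)$ for $s\in B(t,\delta)$. □

For the reverse bound we introduce

$$K_af(t)=\sup_{\|\xi\|\le a}\big\{m(f+h_\xi)-h_\xi(t)\big\},\qquad a\ge0.\tag{2.5}$$

This function is finite, $a$-Lipschitz in $t$ and nondecreasing in $a$. Since $m(f+h_\xi)\le f(t)+h_\xi(t)$, we have $m(f)=K_0f\le K_af\le f$.

**Proposition 2.2.** *Assume (N) and put $c=\ell(\kappa/4)$. For every drift $f$, every $t\in T$ and every $a\ge0$,*

$$\frac\kappa2\int_0^\infty\Big(\ell\big(\mu_f(B(t,r))\big)-a-c\Big)^+dr\ \le\ f(t)-K_af(t).\tag{2.6}$$

The choice $a=0$ gives the lower bound in (1.1). The proof rests on the next lemma, which does not use (N).

**Lemma 2.3.** *Fix $f$ and $t$. The function $k(a)=K_af(t)$ is concave. For each $a\ge0$ the supremum in (2.5) is attained at some $\xi_a$, and $\nu_a=\mu_{f+h_{\xi_a}}$ satisfies*

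$$\|W(\nu_a)-W(t)\|\le k'(a),$$

*where $k'$ is the right derivative.*

*Proof.* The function $G(\xi)=m(f+h_\xi)-h_\xi(t)$ is concave and Lipschitz on $H$. Hence $k$ is concave. Also $G$ is weakly upper semicontinuous, so it attains its maximum on every closed ball.

Put $\gamma=W(\nu_a)-W(t)\in H$. By Lemma A.3 the derivative of $G$ at $\xi_a$ in a direction $\eta$ equals

$$\int h_\eta\,d\nu_a-h_\eta(t)=E\,\eta\gamma .$$

If $\gamma\neq0$, take $\eta=\gamma/\|\gamma\|$. Then, as $\varepsilon\downarrow0$,

$$k(a+\varepsilon)\ge G(\xi_a+\varepsilon\eta)=k(a)+\varepsilon\|\gamma\|+o(\varepsilon).$$

If $\gamma=0$ the assertion holds because $k$ is nondecreasing. □

*Proof of Proposition 2.2.* Split an arbitrary $\nu\in\mathcal P$ into its parts outside and inside $B(t,r)$. Condition (N) for the first part and the triangle inequality for the second give

$$\|W(\nu)-W(t)\|\ \ge\ r\,\big\{\kappa\,\nu(d(\cdot,t)>r)-\nu(0<d(\cdot,t)\le r)\big\}.\tag{2.7}$$

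The right-hand side is at least $r\{\kappa-2\nu(B(t,r))\}$.

Let $b\ge0$ and suppose that $\ell(\mu_f(B(t,r)))>b+c$. By (2.2) we have $\nu_b(B(t,r))<\kappa/4$. So (2.7) and Lemma 2.3 yield $r\le2k'(b)/\kappa$. Consequently the set of $r>0$ with $\ell(\mu_f(B(t,r)))>b+c$ has Lebesgue measure at most $2k'(b)/\kappa$. Integrate over $b\ge a$ and use $\int_a^\infty k'(b)\,db\le f(t)-k(a)$. □

**Examples 2.4.** (a) Let $W$ be the Brownian bridge, regarded as a process on the circle $\mathbb T=\mathbb R/\mathbb Z$. With $|s-t|\le1/2$ denoting arc distance, $d(s,t)^2=|s-t|(1-|s-t|)$. For $r<1/2$ the ball $B(t,r)$ is an arc $[t-x,t+x]$ with $r^2\le x\le2r^2$. The variable

$$\xi=W(t-x)-2W(t)+W(t+x)$$

satisfies

$$\|\xi\|^2=2x,\qquad h_\xi(s)-h_\xi(t)=\min(|s-t|,x).\tag{2.8}$$

If $\nu(B(t,r))=0$, then $E\,\xi(W(\nu)-W(t))=x$. By the Cauchy–Schwarz inequality (N) holds with $\kappa=1/\sqrt2$. The same computation applies to the restriction of two-sided Brownian motion to a compact interval.

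(b) Strong local nondeterminism, that is $\operatorname{Var}(W(t)\mid W(s):d(s,t)>r)\ge\kappa^2r^2$ for all $t$ and $r\le\Delta$, implies (N). By Pitt [23] this covers fractional Brownian fields on compact subsets of $\mathbb R^k\setminus\{0\}$.

(c) Let $W(t)$ be the value of a white noise with control measure $\lambda$ on a set $A_t$. Assume the following envelope condition, of the type used in cube root asymptotics [18]: for all $t$ and $r$, the sets $A_s\triangle A_t$, $s\in B(t,r)$, lie in a set $E_{t,r}$ with $\lambda(E_{t,r})\le Mr^2$, where $M\ge1$. Put

$$g=\sum_{j\ge0}4^{-j}1_{E_{t,2^{j+1}r}}.$$

Its norm in $L^2(\lambda)$ is at most $4\sqrt M\,r$, and $\int_{A_s\triangle A_t}g\,d\lambda\ge r^2$ if $d(s,t)>r$. Moreover $\|W(\nu)-W(t)\|$ is the $L^2(\lambda)$-norm of $\int1_{A_s\triangle A_t}\,\nu(ds)$. Hence (N) holds with $\kappa=1/(4\sqrt M)$.

(d) The process $W(t)=tZ$ on $[0,1]$, with $Z$ standard normal, violates (N).

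## 3. EXISTENCE AND UNIQUENESS OF THE DRIFT

A sequence $f_k$ *epi-converges* to $f$ if, for every $t$, we have $\liminf f_k(t_k)\ge f(t)$ for all sequences $t_k\to t$ and $\limsup f_k(t_k)\le f(t)$ for at least one. Let $\mathcal D$ be the set of drifts with $\min f=0$. On $\mathcal D$, epi-convergence is Hausdorff convergence of the epigraphs in the compact space $T\times[0,\infty]$. Thus $\mathcal D$ is compact and metrizable. See Dal Maso [9] for this notion of convergence.

**Theorem 3.1.** *The map $f\mapsto\mu_f$ is continuous from $\mathcal D$ onto $\mathcal P$. Under (N) it is a homeomorphism.*

For injectivity we recover $f$ from the functions (2.5).

**Lemma 3.2.** *Under (N), $K_af(t)\uparrow f(t)$ as $a\to\infty$, for every drift $f$ and every $t$.*

*Proof.* Letting $r\to0$ in the braces of (2.7) shows that $W(\nu)=W(t)$ only for the point mass $\nu=\delta_t$.

We use the notation of Lemma 2.3. Since $k\le f(t)$, we may assume that $k$ is bounded. By concavity,

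$$ak'(a)\le2\{k(a)-k(a/2)\}\to0 .$$

The map $\nu\mapsto W(\nu)$ is continuous from $\mathcal P$ to $H$ by dominated convergence. So every limit point $\nu$ of $(\nu_a)$ satisfies $W(\nu)=W(t)$, and therefore $\nu_a\to\delta_t$. Let $\sigma_a$ be the minimizing point of $W+f+h_{\xi_a}$. Then

$$k(a)=EW(\sigma_a)+\int f\,d\nu_a+E\,\xi_a\big(W(\nu_a)-W(t)\big).$$

The first term tends to $0$, because $\sigma_a\to t$ in probability. The third is at most $ak'(a)$ in absolute value. The lower limit of the second is at least $f(t)$ by lower semicontinuity. □

*Proof of Theorem 3.1.* Continuity follows from Lemmas A.1 and A.2. The image is thus compact, and for surjectivity it suffices to reach every measure $\sum_{i=1}^kp_i\delta_{t_i}$ with distinct $t_i$ and positive $p_i$.

For $x\in\mathbb R^k$ let $f_x$ equal $x_i$ at $t_i$ and $\infty$ elsewhere. The continuous function

$$x\mapsto m(f_x)-\sum p_ix_i$$

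is invariant under adding a constant to all coordinates. On $\{\min_i x_i=0\}$ it is at most $-\sum p_ix_i$. Hence it attains its maximum. By Lemma A.3 its partial derivatives are $\mu_{f_x}(\{t_i\})-p_i$, and they vanish at the maximum.

Now suppose that $\mu_f=\mu_g$. Both drifts are finite almost everywhere for this measure. Almost surely

$$W(\tau_f)+f(\tau_f)\le W(\tau_g)+f(\tau_g),\qquad W(\tau_g)+g(\tau_g)\le W(\tau_f)+g(\tau_f).\tag{3.1}$$

Adding gives $(f-g)(\tau_f)\le(f-g)(\tau_g)$. The two sides have the same law, so they are almost surely equal. Hence equality holds in (3.1), and $\tau_f=\tau_g$ almost surely by uniqueness of the minimizing point.

The laws of $W$ and $W+h_\xi$ are equivalent. It follows that $\mu_{f+h_\xi}=\mu_{g+h_\xi}$ for all $\xi\in H$. By Lemma A.3 the difference $m(f+h_\xi)-m(g+h_\xi)$ is a constant $b$. So $K_af=K_ag+b$ for all $a$, and under (N) Lemma 3.2 gives $f=g+b$. For $f,g\in\mathcal D$ this means $f=g$. A continuous bijection between compact metric spaces is a homeomorphism. □

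## 4. MAJORIZING MEASURES

We can now prove our main result.

**Theorem 4.1.** *The following statements are equivalent.*

1. *Condition (N)* holds.
2. *There is a constant $C$ with $I_{\mu_f}(t)\le C(u_f(t)+1)$ for all drifts $f$ and all $t\in T$.*
3. *The laws $\mu_f$ with bounded $f$ are exactly the majorizing measures.*
4. *For every $f\in C(T)$ the law $\mu_f$ is a majorizing measure.*

*If they hold, then every $\mu\in\mathcal P$ equals $\mu_f$ for a drift $f$ which is unique up to a constant. This drift satisfies (1.1), (1.2) and (1.3), and $f(t)<\infty$ if and only if $I_\mu(t)<\infty$.*

*Proof.* Proposition 2.2 shows that (1) implies (2). By Theorem 3.1 and Proposition 2.1, every majorizing measure belongs to a bounded drift. Hence (2) implies (3). Trivially (3) implies (4).

Assume (4). Let $f\in C(T)$, $t\in T$, $\nu\in\mathcal P$ and $\rho>0$. We apply (2.1) to

$$V(w)=\min_{B(t,\rho)}(w+f)-\int(w+f)\,d\nu .$$

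Here $\sigma=\rho+\|W(\nu)-W(t)\|$ is admissible, and $V(W)\le0$ if $\tau_f\in B(t,\rho)$. Put $\omega(\rho)=E\max_{d(s,s')\le\rho}|W(s)-W(s')|$, which tends to $0$ with $\rho$. We obtain

$$\ell\big(\mu_f(B(t,\rho))\big)\ \ge\ \frac{\min_{B(t,\rho)}f-\int f\,d\nu-\omega(\rho)}{\rho+\|W(\nu)-W(t)\|}.\tag{4.1}$$

Suppose first that $W(\nu)=W(t)$ for some $\nu\ne\delta_t$. For $f=-d(\cdot,t)$ the numerator in (4.1) has a positive limit as $\rho\to0$. Then $I_{\mu_f}(t)=\infty$, contrary to (4). So

$$W(\nu)=W(t)\ \Longrightarrow\ \nu=\delta_t.\tag{4.2}$$

Next consider $S(f)=\sup_tI_{\mu_f}(t)$, which is finite on $C(T)$. If $f_k\to f$ uniformly, then $\mu_{f_k}\to\mu_f$ weakly. The portmanteau theorem for closed balls and Fatou's lemma show that $S$ is lower semicontinuous. By Baire's theorem there are $g\in C(T)$, $\varepsilon>0$ and $L<\infty$ such that

$$S(f)\le L\qquad\text{whenever }f\in C(T)\text{ and }\max|f-g|\le\varepsilon.\tag{4.3}$$

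Suppose that (N) fails. Then there are $t_k$, $r_k$ and $\nu_k$ with $\nu_k(B(t_k,r_k))=0$ such that $\theta_k=\|W(\nu_k)-W(t_k)\|$ satisfies $\theta_k/r_k\to0$. As $r_k\le\Delta$, also $\theta_k\to0$. Along a subsequence $t_k\to t$ and $\nu_k\to\nu$. Then $W(\nu)=W(t)$, so $\nu=\delta_t$ by (4.2). In particular $r_k\le\int d(\cdot,t_k)\,d\nu_k\to0$.

Choose a continuous $\chi_k:T\to[0,1]$ which equals $1$ on $B(t_k,r_k/2)$ and $0$ outside $B(t_k,r_k)$. Use (4.1) with $f_k=g+\varepsilon\chi_k$, $t_k$ and $\nu_k$. For large $k$ the numerator is at least $\varepsilon/2$ for all $\rho\le r_k/2$. Therefore

$$S(f_k)\ge\frac\varepsilon2\int_0^{r_k/2}\frac{d\rho}{\rho+\theta_k}\longrightarrow\infty,$$

which contradicts (4.3). Thus (4) implies (1).

Now assume (N). Existence and uniqueness of $f$ are given by Theorem 3.1. Propositions 2.1 and 2.2 give (1.1), which yields (1.2) and the criterion for $f(t)<\infty$. It remains to prove (1.3).

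If $\sup_tI_\mu(t,\delta)\to0$, then $\mu$ is majorizing, because the integrand is nonincreasing in $r$. So $f$ is bounded, and it is continuous by (2.4). Conversely, let $f\in C(T)$. By (2.6),

$$\sup_tI_\mu(t,\delta)\le(a+c)\delta+\frac2\kappa\max_T(f-K_af).$$

The last term tends to $0$ as $a\to\infty$, by Lemma 3.2 and Dini's theorem. Let first $\delta\to0$ and then $a\to\infty$. □

The case $f=0$ deserves to be recorded.

**Corollary 4.2.** *Under (N) the law $\mu$ of the minimizing point of $W$ itself satisfies, at every $t\in T$,*

$$\frac14E\max W\le I_\mu(t)\le\frac2\kappa E\max W+\ell(\kappa/4)\Delta .$$

Since $\Delta\le\sqrt{2\pi}\,E\max W$, this law is an optimal majorizing measure up to a factor depending only on $\kappa$. Its integral $I_\mu$ has the same order of magnitude at all points.

Without (N) the reverse bound survives at typical points. Here we use Talagrand's theorem [25]: there is a universal constant $C_0$ such that every nonempty compact $A\subset T$ carries a probability measure $\nu$ with $I_\nu\le C_0E\max_AW$ on $A$.

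**Proposition 4.3.** *There is a universal constant $C$ such that, for every $W$, every drift $f$ and every $x>0$,*

$$\mu_f\big\{t:I_{\mu_f}(t)>C(u_f(t)+\Delta)+\Delta x\big\}\le2e^{-x^2/2}.$$

*Proof.* Write $\mu=\mu_f$. The sets $A_k=\{u_f\le2^k\Delta\}$, $k\ge0$, are compact. From $-W\le f-\min(W+f)$ we get $E\max_{A_k}W\le2^k\Delta$ if $A_k\ne\emptyset$. Let $\nu_k$ be Talagrand's measure for $A_k$, chosen arbitrarily if $A_k$ is empty, and put $\nu=\sum_k2^{-k-1}\nu_k$. On $A_k$,

$$I_\nu\le C_02^k\Delta+\Delta\,\ell(2^{-k-1}).$$

Taking the least $k$ with $t\in A_k$ shows that $2I_\nu\le C(u_f+\Delta)$.

On the support of $\mu$ define

$$Q_r(t)=\frac{\nu(B(t,r))}{\mu(B(t,2r))},\qquad \zeta(t)=\frac2\Delta\int_0^{\Delta/2}\sqrt{2\log^+Q_r(t)}\,dr .$$

Then $I_\mu\le2I_\nu+\Delta\zeta$. Since $B(s,r)\subset B(t,2r)$ for $t\in B(s,r)$, Fubini's theorem gives $\int Q_r\,d\mu\le1$. By Jensen's inequality $\int e^{\zeta^2/2}d\mu\le2$, and Markov's inequality completes the proof. □

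## 5. HÖLDER CONTINUOUS DRIFTS AND DOUBLING MEASURES

In this section $W$ is the Brownian bridge on $\mathbb T$. Its increments are invariant in law under rotations and reflections. Put

$$J_\mu(t,\delta)=\int_0^\delta\sqrt{\frac1x\log\frac1{\mu([t-x,t+x])}}\;dx .\tag{5.1}$$

By Example 2.4(a), the conditions on $\mu$ in (1.2) and (1.3) now read, respectively,

$$\sup_tJ_\mu(t,1/2)<\infty\qquad\text{and}\qquad\lim_{\delta\to0}\sup_tJ_\mu(t,\delta)=0.\tag{5.2}$$

A measure $\mu\in\mathcal P$ is *doubling* if there is a constant $D$ with $\mu([t-2x,t+2x])\le D\mu([t-x,t+x])$ for all $t$ and all $x>0$.

**Theorem 5.1.** *A drift $f$ on $\mathbb T$ is real-valued and Hölder continuous of order $1/2$ if and only if $\mu_f$ is doubling.*

Both directions require control of the path near its minimizing point. We write $\tau=\tau_f$, $\mu=\mu_f$ and $Y=W+f$.

**Lemma 5.2.** *There is a universal constant $C_1$ with the following property. Suppose that $|f(s)-f(t)|\le a(|s-t|)$ for all $s,t$, where $a(x)=Lx^\gamma$ and $0<\gamma\le1/2$. Then for all $x>0$ and all Borel sets $A$,*

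$$E\Big[1_A(\tau)\max_{|s-\tau|\le x}|W(s)-W(\tau)|\Big]\le\big(a(x)+C_1\sqrt x\big)\mu(A).$$

*Proof.* Let $\tau_N$ and $\sigma_N$ be the minimizing points of $Y$ and of $W$ on the grid $\mathbb T_N=\{j/N\}$. Fix $t\in\mathbb T_N$. The vector $Z_j=W(t+j/N)-W(t)$, $0<j<N$, has density proportional to $\exp(-z^\top Qz/2)$, where

$$z^\top Qz=N\sum_{j=1}^N(z_j-z_{j-1})^2,\qquad z_0=z_N=0.$$

For a vector $b$ let $P_b$ be the law of $Z$ given $Z\ge b$ coordinatewise. The off-diagonal entries of $Q$ are nonpositive, so the density $p$ of $P_b$ satisfies $p(z\vee z')p(z\wedge z')\ge p(z)p(z')$. By the FKG inequality, increasing functions are nonnegatively correlated under such a density, see Karlin and Rinott [16].

Given $\tau_N=t$, the vector $Z$ has law $P_b$ with

$$b_j=f(t)-f(t+j/N)\le a_j:=a\big(\min(j,N-j)/N\big).$$

The law $P_a$ arises from $P_b$ by conditioning on an increasing event, so it is stochastically larger. The sequence $(a_j)$ is concave and vanishes at $0$ and $N$, whence $Qa\ge0$. Under $P_a$, the vector $Z-a$ has a density with respect to $P_0$ which is proportional to the decreasing function $\exp(-z^\top Qa)$. Its law is therefore stochastically smaller than $P_0$. By rotation invariance, $P_0$ is the law of $(W(\sigma_N+j/N)-W(\sigma_N))_j$.

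On $\{\tau_N=t\}$ we also have the lower bound $Z_j\ge-a_j$. Altogether, for continuous $\phi\ge0$,

$$E\Big[\phi(\tau_N)\max_{s\in\mathbb T_N,\,|s-\tau_N|\le x}|W(s)-W(\tau_N)|\Big]\le E\phi(\tau_N)\Big(a(x)+E\max_{|s-\sigma_N|\le x}|W(s)-W(\sigma_N)|\Big).$$

As $N\to\infty$, $\tau_N$ tends to $\tau$ and $\sigma_N$ tends to the minimizing point $\sigma$ of $W$, by Lemma A.2. Dominated convergence applies to both sides.

By Vervaat's theorem [27], $W(\sigma+\cdot)-W(\sigma)$ is a normalized Brownian excursion. This has the law of the norm of a three-dimensional Brownian bridge, see Revuz and Yor [24], Chapter XII. Hence the last expectation has a limit which is at most $C_1\sqrt x$. The resulting inequality between two finite measures extends from $\phi$ to $1_A$. □

*Proof of Theorem 5.1.* Suppose that $|f(s)-f(t)|\le L|s-t|^{1/2}$. It suffices to check the doubling inequality for $x\le1/4$. Put $A=[t-x,t+x]$, $A'=[t-2x,t+2x]$ and $M=4(L+C_1)$. By Lemma 5.2 with radius $4x$ and Markov's inequality, the event

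$$\Omega=\Big\{\tau\in A',\ \max_{s\in A'}|W(s)-W(\tau)|\le M\sqrt x\Big\}$$

has probability at least $\mu(A')/2$. On $\Omega$ we have $Y(t)-\min Y<2M\sqrt x$. Let

$$\xi=2Mx^{-1/2}\{W(t-x)-2W(t)+W(t+x)\}.$$

By (2.8), $\|\xi\|^2=8M^2$, the function $h_\xi$ is constant outside $A$, and $h_\xi(t)$ lies $2M\sqrt x$ below this constant. So on $\Omega$ all minimizing points of $Y+h_\xi$ belong to $A$. Moreover $|\xi|\le8M^2$ on $\Omega$. The Cameron–Martin formula gives

$$\mu(A)=E\big[1_A(\tau_{f+h_\xi})\,e^{-\xi-\|\xi\|^2/2}\big]\ge e^{-12M^2}\mu(A')/2 .$$

Conversely, let $\mu$ be doubling. Then $\mu([t-x,t+x])\ge c_0x^\beta$ for some $c_0,\beta>0$, all $t$ and all $x\le1/2$. By Proposition 2.1, $f$ is bounded and has a modulus of continuity of order $\sqrt{x\log(1/x)}$. For $1/4\le\gamma<1/2$ the supremum

$$L_\gamma=\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|^\gamma}$$

is therefore finite and attained. We bound it independently of $\gamma$. Letting $\gamma\uparrow1/2$ then finishes the proof.

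After a reflection we may assume that $f(t)-f(t+x)=L_\gamma x^\gamma$ with $0<x\le1/2$. Put $\lambda=L_\gamma x^{\gamma-1/2}\ge L_\gamma$. Lemma 5.2 applies with $a(y)=\lambda\sqrt x\,(y/x)^\gamma$. Fix absolute constants $R>1>\varepsilon>0$ with

$$2\sqrt{2/R}+3\varepsilon^{1/4}\le1/4 .$$

If $Rx\ge1/2$, then $\lambda\le\sqrt{2R}\,(\max f-\min f)$. So we may assume that $Rx<1/2$, and also that $\lambda\ge C_1$.

Let $A=[t-\varepsilon x,t]$ and let $O$ be the open arc $(t,t+Rx)$. The variable

$$\eta=W(t+x)-W(t)-R^{-1}\{W(t+Rx)-W(t)\}$$

is centered normal with variance at most $x$. It is independent of the increments of $W$ between points of $\mathbb T\setminus O$. Hence it is independent of the event $\Omega'$ that the minimum of $Y$ over $\mathbb T\setminus O$ is attained in $A$. Up to null sets,

$$\{\tau\in A\}\subset\Omega'\subset\{\tau\in A\cup O\}.$$

On $\{\tau\in A\}$ the inequality $Y(t+x)\ge Y(\tau)$ yields $\eta\ge\lambda\sqrt x-U$, where

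$$U=R^{-1}|W(t+Rx)-W(\tau)|+|W(t)-W(\tau)|+a(\varepsilon x).$$

By Lemma 5.2,

$$E[U\mid\tau\in A]\le\frac{a(2Rx)+C_1\sqrt{2Rx}}R+2a(\varepsilon x)+C_1\sqrt{\varepsilon x}\le\frac{\lambda\sqrt x}4 .$$

Markov's inequality and independence now give

$$\tfrac12\mu(A)\le P\big(\Omega'\cap\{\eta\ge\lambda\sqrt x/2\}\big)\le\mu(A\cup O)\,e^{-\lambda^2/8}.$$

The ratio $\mu(A\cup O)/\mu(A)$ is bounded by a fixed power of the doubling constant. This bounds $\lambda$ and hence $L_\gamma$. □

Three examples illustrate the results.

- Doubling measures can be singular, see Beurling and Ahlfors [2]. So a drift which is Hölder continuous of order $1/2$ can produce a singular law.
- Let $\mu$ give mass $2^{-k}$ to the uniform distribution on $\mathbb T_{2^k}$, $k\ge1$. Then $\mu([t-x,t+x])\ge x^2/4$ for $x\le1/2$. By (2.4) its drift is Hölder continuous of every order below $1/2$, although the minimizing point is almost surely a dyadic rational.
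- The density proportional to $\exp(-|t|^{-\beta})$, $\beta>0$, belongs to a continuous drift if and only if $\beta<1$.

## 6. APPLICATIONS IN STATISTICS

We return to $\hat\tau_n$. Let the observations be uniform on $[0,1]$, so that $F(t)=t$, and let the centering be a continuous distribution function $G_n$ on $[0,1]$ with $G_n(0)=0$ and $G_n(1)=1$. The criterion vanishes at both endpoints. We therefore identify them and regard $\hat\tau_n$ as a point of $\mathbb T$. Put

$$g_n=\sqrt n\,(F-G_n),\qquad f_n=g_n-\min g_n .$$

**Theorem 6.1.** *The sequence $\hat\tau_n$ converges in distribution on $\mathbb T$ if and only if $f_n$ epi-converges to some $f\in\mathcal D$. The limit is then the law $\mu_f$ for the Brownian bridge. The set of all limit laws consists of*

1. *all probability measures on $\mathbb T$, if $(G_n)$ is unrestricted;*
2. *the measures satisfying the first condition in (5.2), if $(g_n)$ is required to be uniformly bounded;*
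3. *the measures satisfying the second condition in (5.2), if $(g_n)$ is required to converge uniformly;*
4. *the doubling measures, if $(g_n)$ is required to be bounded in the Hölder norm of order $1/2$.*

*Proof.* By the theorems of Donsker and Skorokhod we may assume that $w_n(t)=\sqrt n(F_n(t-)-t)$ converges uniformly to $W$ almost surely. The point $\hat\tau_n$ minimizes $w_n+f_n$. If $f_n$ epi-converges to $f$ along a subsequence, then $\hat\tau_n\to\tau_f$ along it by Lemma A.2. Since $\mathcal D$ is compact and $f\mapsto\mu_f$ is injective, the first two assertions follow.

Under the requirements (2), (3) and (4) the epi-limit is, respectively, bounded, continuous and Hölder continuous of order $1/2$. Theorems 4.1 and 5.1 show that the limit law lies in the stated class.

Conversely, given $\mu$, take $f\in\mathcal D$ with $\mu_f=\mu$ and put

$$f_n(t)=\min_{y\in\mathbb T}\{f(t+y)+\sqrt n\,|y|\},\qquad G_n(t)=t-n^{-1/2}\{f_n(t)-f_n(0)\}.$$

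As $f_n$ is $\sqrt n$-Lipschitz, $G_n$ is an admissible centering. The functions $f_n$ have minimum $0$ and increase to $f$, hence they epi-converge to $f$. They inherit every upper bound and every modulus of continuity of $f$, and they converge uniformly if $f$ is continuous. Theorems 4.1 and 5.1 show that the relevant requirement is met. □

In particular the conclusion of the Birnbaum–Pyke theorem holds asymptotically if and only if $\min_Af_n\to0$ for every nondegenerate arc $A$. For fixed $n$ the law does not determine the centering, and the exceptions can be listed.

**Proposition 6.2.** *Let $n\ge2$ and let the centering $G=G_n$ be strictly increasing. Then $\hat\tau_n$ is uniformly distributed if and only if*

$$G(t+1/n)=G(t)+1/n\qquad\text{for all }0\le t\le1-1/n.\tag{6.1}$$

*Proof.* Write $X_{1:n}<\dots<X_{n:n}$ for the order statistics. Then $\hat\tau_n=X_{i:n}$, where $i$ minimizes $(i-1)/n-G(X_{i:n})$. Let $\sigma$ be the minimizing point under correct centering. It is almost surely unique and is uniformly distributed, see [3, 10].

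Under (6.1), $G(v)-G(u)-k/n$ has the sign of $v-u-k/n$ for all $u<v$ and $1\le k<n$. Hence $\hat\tau_n=\sigma$.

Conversely, if $\hat\tau_n$ is uniform, the argument following (3.1) gives $\hat\tau_n=\sigma$ almost surely. Fix $0<u<v<1$ and consider samples with one point close to $u$ and all others close to $v$. If $v-u>1/n$, then $\sigma=X_{2:n}$, and continuity of $G$ forces $G(v)-G(u)\ge1/n$. If $v-u<1/n$, then $\sigma=X_{1:n}$, and $G(v)-G(u)\le1/n$. Letting $v\to u+1/n$ from both sides proves (6.1). □

Finally we determine which laws can take the place of Chernoff's law when the parabolic drift of cube root asymptotics is replaced by an arbitrary continuous one. No moment condition is needed.

**Theorem 6.3.** *Let $W$ be two-sided Brownian motion and let $\mu$ be a probability measure on $\mathbb R$. There is a lower semicontinuous $f:\mathbb R\to(-\infty,\infty]$ such that $W+f$ almost surely has a unique minimizing point, with law $\mu$. Such an $f$ is real-valued and continuous if and only if $J_\mu(t,\delta)\to0$ as $\delta\to0$, locally uniformly in $t$.*

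*Proof.* Choose $R_0$ with $p=\mu([-R_0,R_0])>0$. For integers $R>R_0$, Theorem 3.1 provides a drift $f_R$ on $[-R,R]$ for the conditional law $\mu(\cdot\mid[-R,R])$. Extend it by $\infty$ and normalize it by $\min_{[-R_0,R_0]}f_R=0$.

If $f_R(s)\le-y$ for some $|s|\le S$, where $S\ge R_0$, then $p\le P(2\max_{[-S,S]}|W|\ge y)$. So the $f_R$ are locally uniformly bounded below. By the compactness theorem for epi-convergence [9], a subsequence epi-converges to a lower semicontinuous $f>-\infty$, which is finite at some point of $[-R_0,R_0]$.

The pairs $(W,\tau_{f_R})$ are tight in $C(\mathbb R)\times\mathbb R$. Let $(W,\tau)$ be a limit in distribution along a further subsequence. Then $\tau$ has law $\mu$. Skorokhod's representation and the proof of Lemma A.2 show that $\tau$ minimizes $W+f$. It is the only minimizing point by Lemma A.1, applied on compact intervals.

Now let $f$ be any drift which produces $\mu$, and suppose that the condition on $J_\mu$ holds. Then $\mu$ charges every interval, so $f$ is finite on a dense set. The restriction $g$ of $f$ to $[-R,R]$ satisfies $\mu_g(A)\ge\mu(A)$ for Borel sets $A\subset[-R,R]$. By (2.4), $f$ is finite and continuous on $(-R,R)$, for every $R$.

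Conversely, let $f$ be real-valued and continuous, and fix $R>1$. The variables

$$N_\pm=\inf_{s\ge R}\{W(\pm s)-W(\pm R)+f(\pm s)\}$$

are almost surely finite. They are independent of each other and of $W$ on $[-R,R]$. Choose $b$ with $P(N_\pm\ge-b)\ge1/2$. Take a continuous $g\le f$ on $[-R,R]$ with $g=f$ on $[1-R,R-1]$ and $g(\pm R)\le-b$. If $|\tau_g|\le R-1$ and $N_\pm\ge-b$, then $\tau_g$ minimizes $W+f$ on $\mathbb R$. Hence $\mu(A)\ge\mu_g(A)/4$ for Borel sets $A\subset[1-R,R-1]$. Now apply (1.3) to $g$. □

## APPENDIX

We supply the three auxiliary facts used above. They are standard. The first is a version for semicontinuous drifts of Lemma 2.6 in Kim and Pollard [18], and the third is used in a similar form by Pimentel [22].

**Lemma A.1.** *For every drift $f$ the process $W+f$ almost surely has exactly one minimizing point.*

*Proof.* Existence follows from compactness and lower semicontinuity. Fix $\xi\in H$. For $w\in C(T)$ the function $\lambda\mapsto\min(w+f+\lambda h_\xi)$ is concave. Let $A_\xi$ be the Borel set of those $w$ for which it is not differentiable at $0$. For each $w$ there are at most countably many $\lambda$ with $w+\lambda h_\xi\in A_\xi$. By Fubini's theorem $P(W+\lambda h_\xi\in A_\xi)=0$ for some $\lambda$. The Cameron–Martin formula then gives $P(W\in A_\xi)=0$.

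If $t$ minimizes $w+f$, then $h_\xi(t)$ is a supergradient of the above function at $0$. So for $w\notin A_\xi$ the function $h_\xi$ is constant on the set of minimizing points. As $\xi$ runs through a countable dense subset of $H$, the functions $h_\xi$ separate the points of $T$. □

**Lemma A.2.** *Let $f_k$ epi-converge to a drift $f$, let $w_k\to w\in C(T)$ uniformly, and let $t_k$ minimize $w_k+f_k$. Then every limit point of $(t_k)$ minimizes $w+f$.*

*Proof.* Pass to a subsequence with $t_k\to t$. Given $s$, choose $s_k\to s$ with $\limsup f_k(s_k)\le f(s)$. Then

$$w(t)+f(t)\le\liminf(w_k+f_k)(t_k)\le\limsup(w_k+f_k)(s_k)\le w(s)+f(s).\qquad\square$$

With $f_k=f$, this lemma shows that the minimizing point depends continuously on $w$ wherever it is unique. In particular $\tau_f$ is a random variable.

**Lemma A.3.** *For every drift $f$ and every $h\in C(T)$, the function $\varepsilon\mapsto m(f+\varepsilon h)$ has derivative $\int h\,d\mu_f$ at $0$.*

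*Proof.* Almost surely

$$\varepsilon h(\tau_{f+\varepsilon h})\le\min(W+f+\varepsilon h)-\min(W+f)\le\varepsilon h(\tau_f).$$

By Lemmas A.1 and A.2, $\tau_{f+\varepsilon h}\to\tau_f$ almost surely along every sequence $\varepsilon\to0$. Take expectations and divide by $\varepsilon$. □
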